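# A short proof of consistency for local-feature estimation of time-varying correlation structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Xue and Qu estimate a time-varying inverse correlation matrix by splines with an overlapping group SCAD penalty. We give a short proof of their main theorem, which bounds the $L_2$ error and shows that the set of times wrongly declared null is asymptotically negligible. The proof is a single comparison of objective values, and it covers every global minimizer. We take $N$ quasi-uniform knots and weaker forms of the original conditions. We also state two design conditions that the original argument leaves implicit: uniform identifiability of the coefficients, and at least a large multiple of $N\ln N$ observation times. Counterexamples show that the theorem is false if either is omitted. If the SCAD parameters also satisfy $a=o(N)$ and $\lambda N\min(N,\sqrt n)\to\infty$, where $n$ is the number of subjects, then with probability tending to one some consistent local minimizer vanishes on the whole of each penalized null region.

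*Keywords:* B-spline; Local feature; Null region; SCAD; Varying-coefficient model

*AMS subject classification:* 62H20, 62G20

## 1. Introduction

Associations among spatial locations, such as regions of the brain, may be present during one part of an experiment and absent during another. An estimator of the correlation structure should therefore both track the associations and locate the periods in which they vanish. Zheng, Xue and Qu [14] do this by expanding the inverse correlation matrix in known basis matrices, following [10,16]. The coefficients are splines in time, and each knot interval carries a group SCAD penalty [5].

Locally sparse estimation has also been studied in functional linear regression [8,9,17] and in varying-coefficient regression [11,15]. For correlation structures, the only proof we know of the main result, Theorem 2 of [14], is the original one. It uses five lemmas and has three stages. An oracle estimator is analyzed through a three-term decomposition, a local minimizer is trapped in a ball around it, and Karush–Kuhn–Tucker conditions are checked for the overlapping groups.

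Our proof of that theorem needs none of these stages. The residual at a spline approximation of the truth is small for every observation, so there is no noise term to average out. Moreover, under the tuning conditions of [14], the largest possible value of the penalty is below the squared target rate. Any point whose objective value is no larger than that of the approximation is therefore close to the truth, and the null-region statement follows from Markov's inequality. The only preparation is a bound on the Gram matrix, which we prove.

That bound requires identifiable coefficients and enough observation times. Neither requirement is listed in [14], and the theorem is false without them, so we add both. The discussion in [14] also asserts that the estimator is exactly zero on the true null regions. We prove this separately, as Theorem 3, under further tuning conditions.

The tools are known, and our contribution is to show that they suffice. Comparing objective values is the usual "basic inequality" [1], which Zhang and Zhang [13] apply to global minimizers with concave penalties. Gram matrix bounds like ours are standard for splines [7]. For Theorem 3 we borrow three devices:

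- the one-coordinate perturbation of [13, Lemma 1];
- the polynomial argument for inverses of band matrices of Demko, Moss and Smith [3], used for splines in [12];
- the extension of a restricted minimizer to a local minimizer, as in [5,6].

Section 2 defines the estimator and Section 3 states the results. Section 4 gives the counterexamples, which the proofs do not use. Section 5 contains closing remarks, and the theorems are proved in the Appendix.

## 2. Methodology

### 2.1. Background

Each of $n$ subjects is observed at $m$ locations and at common times $t_1,\dots,t_r\in I=[0,1]$. Subject $i$ has response $y_{ij}=Y_i(t_j)\in\mathbb R^m$ and $p\times m$ covariate matrix $x_{ij}=X_i(t_j)$. The conditional mean $\mu_{ij}(\beta)$ is obtained by applying an inverse link $\mu$ to each entry of $x_{ij}^\top\beta$. The conditional covariance is $A_{ij}^{1/2}R(t_j)A_{ij}^{1/2}$, where $A_{ij}$ is the diagonal matrix of variances.

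Fix symmetric basis matrices $M_{dk}$ for $0\le d\le D$ and $1\le k\le K_d$, with $K_0=1$ and $M_{01}=I_m$. Put $K=\sum_dK_d$ and $M(b)=\sum_{d,k}b_{dk}M_{dk}$ for $b\in\mathbb R^K$. The model is
$$R^{-1}(t)=M\{\alpha(t)\}.$$
Write $\alpha_d=(\alpha_{d1},\dots,\alpha_{dK_d})$, and call $E_d=\{t:\alpha_d(t)=0\}$ the null region of group $d$.

Let $\tilde\beta$ be a consistent estimator of $\beta$, and let $\tilde R(t_j)$ be the empirical correlation matrix of the residuals. With $\dot\mu_{ij}=\partial\mu_{ij}/\partial\beta$, set
$$W_{ij}=\dot\mu_{ij}(\tilde\beta)^\top A_{ij}^{-1/2},\qquad e_{ij}=A_{ij}^{-1/2}\{y_{ij}-\mu_{ij}(\tilde\beta)\}.$$
Define the vector $U_{ij}$ and the $p\times K$ matrix $V_{ij}$ by
$$U_{ij}=W_{ij}\tilde R^{-1}(t_j)e_{ij},\qquad V_{ij}b=W_{ij}M(b)e_{ij}.\tag{1}$$

### 2.2. Local feature selection

Let $N$ interior knots partition $I$ into intervals $I_1,\dots,I_{N+1}$, each closed on the left. Let $B=(B_1,\dots,B_J)^\top$ be the B-splines of degree $\kappa\ge0$, where $J=N+\kappa+1$. They are nonnegative and sum to one, and only $B_q,\dots,B_{q+\kappa}$ are nonzero on $I_q$ [2].

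For $\gamma=(\gamma_1,\dots,\gamma_J)$ with blocks $\gamma_h=(\gamma_{dk,h})\in\mathbb R^K$, put $g_\gamma=\sum_hB_h\gamma_h$. The coefficients that determine group $d$ on $I_q$ form the vector
$$\theta_{dq}=(\gamma_{dk,h}:1\le k\le K_d,\ q\le h\le q+\kappa).$$
The objective function of [14], divided by $nr$, is $Q=L+P$, where
$$L(\gamma)=\frac1{nr}\sum_{i,j}\|U_{ij}-V_{ij}g_\gamma(t_j)\|^2,\qquad P(\gamma)=\sum_{d=1}^D\sum_{q=1}^{N+1}p_\lambda(\|\theta_{dq}\|).$$
The SCAD penalty has $p_\lambda(0)=0$ and $p_\lambda'(x)=\lambda\min\{1,(a-x/\lambda)_+/(a-1)\}$, with $\lambda>0$ and $a>1$. It is continuous and nondecreasing, equals $\lambda x$ on $[0,\lambda]$, and never exceeds $a\lambda^2$.

An oracle estimator minimizes $L$ with some coefficients fixed at zero. Call a deterministic index set $Z$ *admissible* if, for every $(d,k,h)\in Z$, the function $\alpha_{dk}$ has a zero within distance $C/N$ of the support of $B_h$, for a fixed constant $C$. Let $\Gamma_Z$ be the space of vectors that vanish on $Z$.

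The empty set and the oracle set of [14] are admissible. Call $\theta_{dq}$ a *null group* if $d\ge1$ and $I_q$ meets $E_d$. The set $Z_0$ of all indices that occur in null groups is also admissible.

## 3. Asymptotic property

The integers $m,p,D,K,\kappa$ are fixed, while $N,r,\lambda,a$ may depend on $n$. The letters $c,C$ denote positive constants that may change from line to line. The processes $(X_i,Y_i)$ are i.i.d. and independent of the observation times, and $\mu$ is continuously differentiable. The knots are deterministic, with spacings between $c/N$ and $C/N$. Put
$$\delta_n=n^{-1/2}+N^{-1},\qquad\rho_n=\sqrt N\,\delta_n\asymp\sqrt{N/n+1/N},\qquad\epsilon_n=\delta_n+\lambda\sqrt{aN}.$$
We use the following conditions.

**(A1)** The conditional variances lie in $[c,C]$, $\sup_t\|X_1(t)\|\le C$, and $\sup_t\mathrm E\|Y_1(t)\|^4<\infty$.

**(A2)** The times are independent copies of a variable $T$, whose law $\nu$ has a density with values in $[c,C]$ on $I$.

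**(A3)** $R^{-1}(t)=M\{\alpha(t)\}$ for a Lipschitz function $\alpha$.

**(A4)** $\max_j\|\tilde R^{-1}(t_j)-R^{-1}(t_j)\|=O_p(n^{-1/2})$.

**(A5)** $N\to\infty$, $N/n\to0$, and $Na\lambda^2=O(\rho_n^2)$.

Let $V_i^*(t)$ be the matrix in (1), formed at time $t$ with $\beta$ in place of $\tilde\beta$. The two design conditions are as follows.

**(D1)** The eigenvalues of $G(t)=\mathrm E\{V_1^*(t)^\top V_1^*(t)\}$ are at least $c$ for all $t$.

**(D2)** $r\ge C_0N\ln N$, where $C_0$ is a sufficiently large constant determined by the fixed quantities above.

Conditions (A1)–(A5) follow from (C1)–(C8) of [14]. Specifically, (A1)–(A3) follow from (C1)–(C5). Condition (A4) is (C8), read uniformly in time, as it is used in [14, Appendix A.2]. Their condition (C6), on the shape of $\alpha_d$ near $E_d$, is not needed. Their tuning condition (C7) requires $N\to\infty$, $\lambda\to0$ and
$$\frac Nn\to0,\quad\frac{\ln(nr)}{nrN\lambda^2}\to0,\quad\lambda N^2\to\infty,\quad\frac{N^{3/2}a\lambda^2}{\rho_n}\to0,\quad\frac{a\lambda N}{nr}\to0.\tag{2}$$
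Since $\rho_n\ge N^{-1/2}$, the fourth limit gives $Na\lambda^2=o(\rho_n^2)$, and (A5) follows. Condition (C7) also lists $a\to0$. We treat this as a misprint, since SCAD requires $a>1$ and [14, Section 4.3] takes $a=3.7$.

Conditions (D1) and (D2) supply what is missing from Lemma 3 of [14], the Gram matrix bound on which both theorems there depend. That matrix is singular if two basis matrices coincide. It is also singular if the support of some B-spline contains no observation time. By the coupon collector problem, this happens with probability tending to one when $r$ is at most a small multiple of $N\ln N$.

Write $\|f\|_2^2=\int\|f(t)\|^2\,d\nu(t)$. For an estimator $\tilde\alpha$, let $\hat E_d=\{t:\tilde\alpha_d(t)=0\}$.

**Theorem 1.** *Assume (A1)–(A5), (D1) and (D2), and let $Z$ be admissible. With probability tending to one, $L$ has a unique minimizer $\gamma^{(o)}$ on $\Gamma_Z$, and*
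$$\sup_{t\in I}\|g_{\gamma^{(o)}}(t)-\alpha(t)\|=O_p(\rho_n).$$

**Theorem 2.** *Assume (A1)–(A5), (D1) and (D2). With probability tending to one, $Q$ has a global, and hence a local, minimizer. For any global minimizer $\tilde\gamma$, the estimator $\tilde\alpha=g_{\tilde\gamma}$ satisfies*
$$\|\tilde\alpha-\alpha\|_2=O_p(\epsilon_n)=O_p(\rho_n),\qquad\Pr(T\in\hat E_d\setminus E_d)\to0\quad(0\le d\le D),\tag{3}$$
*where $T$ is independent of the data.*

These results contain Theorems 1 and 2 of [14], with the design conditions made explicit. The last assertion in (3) is printed there as $\Pr(\hat E_d\setminus E_d)\to0$. Since $\hat E_d\setminus E_d$ is a set of times, we measure it by the law of $T$. Emptiness of this set cannot be intended, because the estimator built in [14, Appendix A.4] vanishes on whole knot intervals containing the endpoints of $E_d$. The next theorem adds the inclusion $E_d\subset\hat E_d$, at which that construction aims.

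**Theorem 3.** *In addition to the conditions of Theorem 2, assume*
$$\lambda N^2\to\infty,\qquad a=o(N),\qquad\lambda N\sqrt n\to\infty.\tag{4}$$
*Let $\tilde\gamma$ minimize $Q$ on $\Gamma_{Z_0}$. With probability tending to one, $\tilde\gamma$ exists and is a local minimizer of $Q$ on the whole space. The estimator $\tilde\alpha=g_{\tilde\gamma}$ satisfies (3), and*
$$E_d\subset\hat E_d\quad(1\le d\le D),\qquad\sup_{t\in I}\|\tilde\alpha(t)-\alpha(t)\|=O_p(\epsilon_n).$$

The first condition in (4) is part of (2), and the second holds for fixed $a$. The third follows from the first when $N=O(\sqrt n)$, which includes the choice of $N$ that minimizes $\rho_n$. For larger $N$ it is an additional condition, and Section 4.3 shows that it is necessary.

## 4. Examples

In all three examples the link is the identity, $\tilde\beta=\beta=0$, the times are uniform, the knots are equally spaced and $a=3.7$. The response $Y_i(t)=\varepsilon_i\sim\mathcal N(0,R)$ does not depend on $t$. Put $S=n^{-1}\sum_i\varepsilon_i\varepsilon_i^\top$, and let $\tilde R$ be the corresponding correlation matrix. When $D=1$, the second basis matrix is $\mathbf 1\mathbf 1^\top-I_m$, and we write $b=(b_0,b_1)$.

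Conditions (A1)–(A5) and (2) hold in each counterexample. The coefficients $\alpha$ are constant, so no null region has a boundary inside $I$ and (C6) imposes nothing.

### 4.1. Example 1: failure without (D1)

Take $m=3$, $D=1$, $\kappa=0$, $r=n$ and $\lambda=N^{-3/2}$, where $N\asymp\sqrt n$ and $N+1$ is a power of two. Let $R=(I_3+\mathbf 1\mathbf 1^\top)/2$, so that $\alpha=(3/2,-1/2)$. Set
$$f_1=(1,1,1)^\top/\sqrt3,\qquad f_2=(1,-1,0)^\top/\sqrt2,\qquad X(t)^\top=f_1+s(t)f_2,$$
where $s(t)=\exp(-2^k)$ on $[2^{-k},2^{1-k})$ for $k\ge1$, and $s(0)=s(1)=0$.

The objective separates over the knot intervals, and with probability tending to one each contains an observation time. Consider an interval other than $I_1$ that lies in $(0,1/\ln n)$. There $s$ is constant and at most $1/n$. With $\Delta=\tilde R^{-1}-R^{-1}$, the loss at the value $b$ is proportional to
$$\|S^{1/2}\{\Delta(f_1+sf_2)-x_1f_1-x_2f_2\}\|^2,\qquad x_1=b_0+2b_1-\tfrac12,\quad x_2=s(b_0-b_1-2).$$
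Now $S\to R$, and $f_1,f_2$ are orthonormal eigenvectors of $R$. Hence, uniformly over these intervals, the least squares solution has
$$x_2=f_2^\top\Delta f_1+o_p(n^{-1/2})=(\tilde R_{23}-\tilde R_{13})/\sqrt6+o_p(n^{-1/2}).$$
Thus $\sqrt n\,x_2$ has a nondegenerate normal limit, and $|b_0-b_1-2|\ge n|x_2|\to\infty$ in probability.

The penalty is constant for $|b_1|>a\lambda$. On each such interval, a local minimizer therefore either equals this solution or has $|b_1|\le a\lambda$. In both cases its error is at least $1/4$. With probability tending to one, every local minimizer has $\|\tilde\alpha-\alpha\|_2^2\ge c/\ln n$, whereas $\rho_n^2\asymp n^{-1/2}$.

### 4.2. Example 2: failure without (D2)

Take $m=2$, $R=I_2$, $D=0$, $\kappa=3$, $r=N\asymp\sqrt n$ and $\lambda=N^{-3/2}$. Let $X(t)=(1,\phi(t))$, where $\phi(t)\in\{0,1\}$ is the parity of $\lfloor e^{1/t}\rfloor$. Then $\alpha\equiv1$ and (D1) holds. Up to a constant, $Q$ is a weighted sum of the squares $\{g_\gamma(t_j)-z_{\phi(t_j)}\}^2$, where
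$$z_\phi=\frac{X\tilde R^{-1}SX^\top}{XSX^\top}=1-\phi\tilde R_{12}+O_p(1/n).$$

Call the block $I_{q-3},\dots,I_{q+4}$ *bad* if it contains exactly five observation times, placed as follows. Four lie in $I_q$ and have $\phi=0$. The fifth has $\phi=1$ and lies in $I_{q+1}$, within $N^{-3/2}$ of its left endpoint $v$.

On $(0,1/(3\ln N))$ the function $\phi$ alternates on intervals of monotone length at most $N^{-3}$. By the multinomial formula, each of the order $N/\ln N$ disjoint blocks in this range is bad with probability of order $N^{-1/2}$. Two of them are both bad with probability $1+o(1)$ times the product. By Chebyshev's inequality, a bad block exists with probability tending to one.

The five B-splines that are active on $I_q\cup I_{q+1}$ affect no other observation, so every minimizer interpolates the five values. It equals $z_0$ on $I_q$ and $z_0+\tau(t-v)^3$ on $I_{q+1}$, with $|\tau|\ge N^{9/2}|z_1-z_0|$. Its $L_2$ error is therefore at least $cN|z_1-z_0|-o_p(1)$. This does not tend to zero, because $\sqrt n\,\tilde R_{12}$ is asymptotically standard normal.

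### 4.3. Example 3: necessity of the last condition in (4)

Take $m=2$, $R=X(t)=I_2$ and $D=1$. Then $E_1=I$ and (D1) holds. Also $\tilde R^{-1}=M(\hat b)$, with $\sqrt n\,\hat b_1$ asymptotically standard normal.

Suppose that a local minimizer $\gamma$ has $\hat E_1=I$. When $S\succeq I_2/2$, which has probability tending to one, we have $L(\gamma)\ge\hat b_1^2$. Move $\gamma$ a fraction $\tau$ of the way towards the constant spline $\hat b$. This multiplies $L$ by $(1-\tau)^2$ and raises $P$ by at most $C\tau N\lambda|\hat b_1|$. Letting $\tau\downarrow0$ gives $|\hat b_1|\le CN\lambda$.

Such a local minimizer can therefore exist with probability tending to one only if $\lambda N\sqrt n\to\infty$. For $N\asymp n^{3/4}$, $\lambda=n^{-4/3}$ and $r=n^2$, both (2) and (D2) hold, yet this probability tends to zero.

## 5. Discussion

The proof of Theorem 2 uses only the continuity of the penalty and the bounds $0\le p_\lambda\le a\lambda^2$. The overlap of the groups plays no part, and dependence over time is restricted only through (A4). The rate $\rho_n$ and the null-region conclusion also hold for any point whose objective value is within $O_p(\rho_n^2)$ of the minimum. We have not shown that a particular algorithm finds such a point. Data-dependent knots and a growing number of locations are also not covered.

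## Appendix

### A.1. Notation and lemmas

Matrix norms are operator norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the usual vector norms. We use the classical stability of B-splines [4, Chapter 5, Theorem 4.2]. For fixed degree and knot spacings of order $1/N$, it gives $N\int_I\{u^\top B(t)\}^2dt\asymp\|u\|^2$ uniformly in $u\in\mathbb R^J$. By (A2),
$$c\|u\|^2\le N\|g_u\|_2^2\le C\|u\|^2\qquad(u\in\mathbb R^{JK}).\tag{5}$$

Put $F_{ij}=(1+\|y_{ij}\|)^2$ and $V_{ij}^*=V_i^*(t_j)$. The covariates are bounded, $\mu$ is continuously differentiable and $\tilde\beta$ is consistent. So replacing $\tilde\beta$ by $\beta$ changes $W_{ij}$ and $e_{ij}$ by $o_p(1)$, uniformly in $i,j$. Hence, with probability tending to one and uniformly in $i,j$,
$$\|W_{ij}\|\le C,\qquad\|e_{ij}\|+\|V_{ij}\|\le CF_{ij}^{1/2},\qquad\|V_{ij}^\top V_{ij}-V_{ij}^{*\top}V_{ij}^*\|\le o_p(1)F_{ij}.\tag{6}$$
The normalized Gram matrix is
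$$H=\frac N{nr}\sum_{i,j}\{B(t_j)B(t_j)^\top\}\otimes(V_{ij}^\top V_{ij}).$$
Its $(h,h')$ block is zero when $|h-h'|>\kappa$.

**Lemma 1.** *There are constants $0<c_1<C_1$ such that, with probability tending to one, the eigenvalues of $H$ lie in $[c_1,C_1]$ and*
$$\max_h\frac N{nr}\sum_{i,j}B_h(t_j)F_{ij}\le C.\tag{7}$$

**Proof.** Let $\zeta_i(t)$ be either $(1+\|Y_i(t)\|)^2$ or an entry of $V_i^*(t)^\top V_i^*(t)$, and put $z(t)=\mathrm E\zeta_1(t)$. By (A1), $\sup_t\mathrm E\zeta_1(t)^2\le C$. Fix $\eta\in(0,1)$ and let $w=NB_hB_{h'}$, so that $0\le w\le N$ and $\mathrm Ew(T)\le C$.

The variables $w(t_j)$ and $w(t_j)z(t_j)$ have size and variance at most $CN$. By Bernstein's inequality, except with probability $4\exp(-c\eta^2r/N)$,
$$\frac1r\sum_jw(t_j)\le C,\qquad\Big|\frac1r\sum_jw(t_j)z(t_j)-\mathrm E\{w(T)z(T)\}\Big|\le\eta.$$
Condition on times with these properties. The $n$ variables $r^{-1}\sum_jw(t_j)\zeta_i(t_j)$ are i.i.d., and by Minkowski's inequality their second moment is at most $C$. Chebyshev's inequality then gives
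$$\Big|\frac1{nr}\sum_{i,j}w(t_j)\zeta_i(t_j)-\mathrm E\{w(T)z(T)\}\Big|\le2\eta,\tag{8}$$
except with further probability $C/(n\eta^2)$. Only $O(N)$ pairs $(h,h')$ have $w\neq0$. Since $N/n\to0$ and (D2) holds with $C_0$ large, (8) holds for all pairs and all choices of $\zeta$ with probability tending to one.

Taking the first choice of $\zeta$ and summing over $|h'-h|\le\kappa$ gives (7). Next let $\bar H=N\,\mathrm E[\{B(T)B(T)^\top\}\otimes G(T)]$. We have
$$u^\top\bar Hu=N\,\mathrm E\{g_u(T)^\top G(T)g_u(T)\}\asymp\|u\|^2$$
by (A1), (D1) and (5). By (6)–(8), all entries of $H-\bar H$ are at most $2\eta+o_p(1)$ in absolute value. This symmetric matrix has at most $(2\kappa+1)K$ nonzero entries per row, so $\|H-\bar H\|\le(2\kappa+1)K\{2\eta+o_p(1)\}$. A sufficiently small fixed $\eta$ completes the proof. □

From now on we work on the event where (6) and the conclusions of Lemma 1 hold. There $L$ is strictly convex and $Q$ is continuous and coercive. All the minimizers in Section 3 therefore exist, and the oracle estimator is unique.

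Given an admissible $Z$, choose a point $\xi_h$ in the support of each $B_h$. Define $\gamma^0\in\Gamma_Z$ by $\gamma^0_{dk,h}=\alpha_{dk}(\xi_h)$ for $(d,k,h)\notin Z$. The Lipschitz condition and admissibility give $|\gamma^0_{dk,h}-\alpha_{dk}(t)|\le C/N$ whenever $B_h(t)\ne0$. Since $g_{\gamma^0}(t)$ is a convex combination of the blocks $\gamma^0_h$,
$$\sup_t\|g_{\gamma^0}(t)-\alpha(t)\|\le C/N.\tag{9}$$

**Lemma 2.** *Simultaneously for all $\gamma$,*
$$\|\gamma-\gamma^0\|^2\le CN\{L(\gamma)+L(\gamma^0)\},\qquad\text{and}\qquad L(\gamma^0)=O_p(\delta_n^2).$$

**Proof.** Put $u=\gamma-\gamma^0$. Then $u^\top Hu/N$ is the mean squared difference between the residuals at $\gamma$ and at $\gamma^0$. It is thus at most $2L(\gamma)+2L(\gamma^0)$, and Lemma 1 gives the first claim.

By (1), (A3), (A4), (6) and (9), uniformly in $i,j$,
$$\|U_{ij}-V_{ij}g_{\gamma^0}(t_j)\|=\big\|W_{ij}\big[\tilde R^{-1}(t_j)-M\{g_{\gamma^0}(t_j)\}\big]e_{ij}\big\|\le O_p(\delta_n)F_{ij}^{1/2}.\tag{10}$$
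Summing (7) over $h$ shows that the average of the $F_{ij}$ is bounded. This gives the second claim. □

### A.2. Proof of Theorem 1

Since $L(\gamma^{(o)})\le L(\gamma^0)$, Lemma 2 gives $\|\gamma^{(o)}-\gamma^0\|=O_p(\sqrt N\delta_n)=O_p(\rho_n)$. Now use $\sup_t\|g_u(t)\|\le\|u\|$ and (9). □

### A.3. Proof of Theorem 2

Fix any admissible $Z$. We use only the inequality $Q(\tilde\gamma)\le Q(\gamma^0)$. Since $0\le P\le D(N+1)a\lambda^2$ everywhere, it implies
$$L(\tilde\gamma)\le L(\gamma^0)+D(N+1)a\lambda^2.$$
By (5), (9) and Lemma 2,
$$\|\tilde\alpha-\alpha\|_2^2\le C\{L(\tilde\gamma)+L(\gamma^0)+N^{-2}\}=O_p(\epsilon_n^2).$$
Condition (A5) gives $\epsilon_n=O(\rho_n)$ and $\rho_n\to0$.

On $\hat E_d\setminus E_d$ we have $\|\tilde\alpha_d-\alpha_d\|=\|\alpha_d\|>0$. For every $\eta>0$, Markov's inequality therefore gives
$$\nu(\hat E_d\setminus E_d)\le\nu\{t:0<\|\alpha_d(t)\|\le\eta\}+\eta^{-2}\|\tilde\alpha-\alpha\|_2^2.$$
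Let $n\to\infty$ and then $\eta\downarrow0$. The left side tends to zero in probability. It is bounded by one, so its expectation $\Pr(T\in\hat E_d\setminus E_d)$ also tends to zero. □

### A.4. Proof of Theorem 3

Take $Z=Z_0$. Then $Q(\tilde\gamma)\le Q(\gamma^0)$, so A.3 gives (3). The inclusion $E_d\subset\hat E_d$ holds by the definition of $Z_0$. It remains to prove the uniform rate and local minimality.

Put $\psi=(N/2)\nabla L$, so that
$$NL(\gamma+u)=NL(\gamma)+2u^\top\psi(\gamma)+u^\top Hu,\qquad\psi(\gamma+u)=\psi(\gamma)+Hu.$$
Call the coordinates outside $Z_0$ free.

*The gradient on the free coordinates.* Block $h$ of $\psi(\gamma^0)$ is
$$-\frac N{nr}\sum_{i,j}B_h(t_j)V_{ij}^\top\{U_{ij}-V_{ij}g_{\gamma^0}(t_j)\},$$
so $\|\psi(\gamma^0)\|_\infty=O_p(\delta_n)$ by (6), (7) and (10).

Now change one free coordinate $l$ of $\tilde\gamma$ by $-\psi_l(\tilde\gamma)/H_{ll}$. This lowers $L$ by $\psi_l(\tilde\gamma)^2/(NH_{ll})$. It affects at most $\kappa+1$ groups, so it raises $P$ by at most $(\kappa+1)a\lambda^2$. Minimality forces $|\psi_l(\tilde\gamma)|\le C\lambda\sqrt{aN}$. Hence the free coordinates of $H(\tilde\gamma-\gamma^0)=\psi(\tilde\gamma)-\psi(\gamma^0)$ are uniformly $O_p(\epsilon_n)$.

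*The uniform rate.* Let $H_0$ be the principal submatrix of $H$ on the free coordinates. It has bandwidth at most $\omega=(\kappa+1)K$ and eigenvalues in $[c_1,C_1]$, so
$$H_0^{-1}=C_1^{-1}\sum_{k\ge0}(\mathrm{Id}-H_0/C_1)^k.$$
A row of the $k$th power has at most $2k\omega+1$ nonzero entries and Euclidean norm at most $(1-c_1/C_1)^k$. The absolute row sums of $H_0^{-1}$ are thus at most the constant
$$C_1^{-1}\sum_{k\ge0}\sqrt{2k\omega+1}\,(1-c_1/C_1)^k.$$
Since $\tilde\gamma-\gamma^0$ vanishes on $Z_0$, we obtain $\|\tilde\gamma-\gamma^0\|_\infty=O_p(\epsilon_n)$. With (9), this is the uniform rate.

The absolute row sums of $H$ are also bounded, so $\|\psi(\tilde\gamma)\|_\infty=O_p(\epsilon_n)$ over all coordinates. By (4),
$$\frac{\|\nabla L(\tilde\gamma)\|_\infty}{\lambda}=O_p\Big(\frac1{\lambda N\sqrt n}+\frac1{\lambda N^2}+\sqrt{\frac aN}\Big)=o_p(1).\tag{11}$$

*Local minimality.* Write a point near $\tilde\gamma$ as $\gamma'+u$, with $\gamma'\in\Gamma_{Z_0}$ and $u$ supported on $Z_0$. The supports are disjoint, so adding $u$ decreases no group norm. For small $u$, the penalty of each null group rises from $0$ to $\lambda\|\theta_{dq}(u)\|$. These groups cover $Z_0$ and have at most $\omega$ entries each, so $P$ rises by at least $\lambda\|u\|_1/\sqrt\omega$. By convexity of $L$,
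$$Q(\gamma'+u)\ge Q(\gamma')+\big\{\lambda/\sqrt\omega-\|\nabla L(\gamma')\|_\infty\big\}\|u\|_1.$$
By (11) and continuity, with probability tending to one the term in braces is positive for all $\gamma'$ in a neighborhood of $\tilde\gamma$. Then $Q(\gamma'+u)\ge Q(\gamma')\ge Q(\tilde\gamma)$. □

## References

[1] P. Bühlmann, S. van de Geer, Statistics for High-Dimensional Data, Springer, 2011.

[2] C. de Boor, A Practical Guide to Splines, revised ed., Springer, 2001.

[3] S. Demko, W.F. Moss, P.W. Smith, Decay rates for inverses of band matrices, Math. Comp. 43 (1984) 491–499.

[4] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, 1993.

[5] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Amer. Statist. Assoc. 96 (2001) 1348–1360.

[6] J. Fan, J. Lv, Nonconcave penalized likelihood with NP-dimensionality, IEEE Trans. Inform. Theory 57 (2011) 5467–5484.

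[7] J.Z. Huang, C.O. Wu, L. Zhou, Polynomial spline estimation and inference for varying coefficient models with longitudinal data, Statist. Sinica 14 (2004) 763–788.

[8] G. James, J. Wang, J. Zhu, Functional linear regression that's interpretable, Ann. Statist. 37 (2009) 2083–2108.

[9] Z. Lin, J. Cao, L. Wang, H. Wang, A smooth and locally sparse estimator for functional linear regression via functional SCAD penalty, arXiv:1510.08547, 2015.

[10] A. Qu, B. Lindsay, B. Li, Improving generalised estimating equations using quadratic inference functions, Biometrika 87 (2000) 823–836.

[11] C.Y. Tu, J. Park, H. Wang, Estimation of functional sparsity in nonparametric varying coefficient models for longitudinal data analysis, Statist. Sinica 30 (2020) 439–465.

[12] W.W. Yoo, S. Ghosal, Supremum norm posterior contraction and credible sets for nonparametric multivariate regression, Ann. Statist. 44 (2016) 1069–1102.

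[13] C.-H. Zhang, T. Zhang, A general theory of concave regularization for high-dimensional sparse estimation problems, Statist. Sci. 27 (2012) 576–593.

[14] X. Zheng, L. Xue, A. Qu, Time-varying correlation structure estimation and local-feature detection for spatio-temporal data, J. Multivariate Anal. 168 (2018) 221–239.

[15] R. Zhong, C. Zhang, J. Zhang, Locally sparse estimator of generalized varying coefficient model for asynchronous longitudinal data, Statist. Sinica 34 (2024) 1903–1921.

[16] J. Zhou, A. Qu, Informative estimation and selection of correlation structure for longitudinal data, J. Amer. Statist. Assoc. 107 (2012) 701–710.

[17] J. Zhou, N.-Y. Wang, N. Wang, Functional linear model with zero-value coefficient function at sub-regions, Statist. Sinica 23 (2013) 25–50.
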